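# The price of stabilization for FDR control at multiple resolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized feature detection procedures are commonly stabilized by averaging e-values over repeated runs. The stabilized flexible e-filter procedure (SFEFP) of Yu, Ming, Xiao, Wang and Jing does this while controlling the false discovery rate (FDR) at several resolutions, in order to avoid empty selections. We ask how much stabilization can cost. If every run makes discoveries, by what factor must the FDR levels be raised to ensure that the stabilized procedure makes one? With $N$ features and one resolution, the factor is the $N$th harmonic number. Adding one grouping raises its worst case to $(1+o(1))\sqrt{N/\mathrm e}$, and for $2\le M\le N$ arbitrary partitions the worst case has order $\sqrt{NM\log(1+2N/M)}$. We then consider all stabilization rules. If the individual features form one of the resolutions, passing evidence between resolutions restores a logarithmic factor. Otherwise a polynomial factor can be unavoidable. At a fixed target level, the optimal worst-case factor for two partitions is $N^{1/3}$ up to logarithms. For each fixed $M$ it is polynomially smaller than $\sqrt N$, but its exponent tends to $1/2$ as $M$ grows.

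## 1. Introduction

Discoveries are often reported at several resolutions, such as variants and genes, or brain regions and time points. Multilayer FDR control asks for one set of features whose induced discoveries have small FDR at each resolution. The p-filter [1], the multilayer knockoff filter [7] and the e-filter [5] provide this guarantee from different kinds of evidence.

Much of that evidence comes from randomized procedures. At one resolution, Ren and Barber [10] remove the randomness by averaging e-values over runs, which is known to lose some power [8]. Yu et al. [14] bring averaging to multiple resolutions. They show that their single-run procedure, FEFP, selects nothing when the layers disagree too much, and propose the averaged procedure SFEFP as a remedy. They note that averaging could affect power in either direction, and find that it helps in their experiments.

This leaves the reverse question. Suppose that the layers agree within every run. Can averaging make the selection empty, and how much slack in the FDR levels prevents this? We call the required factor the *price of stabilization*. To our knowledge, it has not been studied at multiple resolutions.

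This paper makes three contributions. First, we determine the price of SFEFP, with the sharp constant for features and groups, and the sharp order for any number of partitions. Second, we show that a polynomial price can be unavoidable for every rule that depends only on the distribution of the runs. Third, we construct rules that are polynomially better than SFEFP for each fixed $M\ge2$, and optimal up to logarithms for $M=2$. The table gives worst-case prices at a fixed target level $\alpha\le1/4$.

| Layers | SFEFP | Best stabilization rule |
|---|---|---|
| Features only | $1+\frac12+\dots+\frac1N$ | $\asymp\log N$ |
| Features and one grouping | $(1+o(1))\sqrt{N/\mathrm e}$ | $\asymp\log N$ |
| Two arbitrary partitions | $\asymp\sqrt{N\log N}$ | $N^{1/3+o(1)}$ |
| $M$ arbitrary partitions | $\asymp\sqrt{NM\log(1+2N/M)}$ | exponent below $1/2$, tending to $1/2$ as $M\to\infty$ |

Section 2 gives the setup. Section 3 treats SFEFP, Section 4 treats general rules, and Section 5 discusses limitations. The proofs are in the appendices.

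## 2. Preliminaries

### 2.1. Problem setup

A *system* $\mathcal A$ consists of $M$ partitions, or layers, of the feature set $[N]$. Layer $m$ has groups $\mathcal A^{(m)}_g$, $g\in[G^{(m)}]$. A layer of singletons is called the *feature layer*. For $S\subseteq[N]$, let $S^{(m)}$ be the set of groups in layer $m$ that meet $S$.

Let $\mathcal H_0$ be the set of null features, and $\mathcal H_0^{(m)}$ the set of layer-$m$ groups contained in $\mathcal H_0$. Put
$$
\mathrm{FDP}^{(m)}(S)=\frac{|S^{(m)}\cap\mathcal H_0^{(m)}|}{|S^{(m)}|\vee1}.
$$
Its expectation is $\mathrm{FDR}^{(m)}$. We write $h_n=\sum_{i=1}^n1/i$, with $h_0=0$, and $\mathrm e$ for Euler's number.

### 2.2. Recap: the e-filter and its stabilization

Nonnegative statistics $e_g^{(m)}$ are *relaxed e-values* if $\sum_{g\in\mathcal H_0^{(m)}}\mathbb E e_g^{(m)}\le G^{(m)}$ for every $m$. Following [3, 12], call $T\subseteq[N]$ *self-consistent* at levels $\alpha^{(m)}$ if
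$$
e_g^{(m)}\ge\frac{G^{(m)}}{\alpha^{(m)}|T^{(m)}|}\qquad\text{for all } m \text{ and all } g\in T^{(m)}. \tag{1}
$$
Summing (1) over the selected null groups shows that such a selection has $\mathrm{FDR}^{(m)}\le\alpha^{(m)}$.

The e-filter [5, 14] thresholds the e-values in each layer and selects the features that pass in all layers. It uses the smallest thresholds that are at least the right side of (1) for the resulting selection. Every nonempty self-consistent $T$ supplies feasible thresholds through (1). Thus the e-filter returns the largest self-consistent set, and we take this as its definition at all positive levels.

In [14], run $r\in[R]$ of the base procedures produces relaxed e-values $e_{gr}^{(m)}$. They are *one-bit*: within each run and layer they take at most one nonzero value. FEFP applies the e-filter to one run. SFEFP applies it to the averages $\bar e_g^{(m)}=R^{-1}\sum_r e_{gr}^{(m)}$.

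## 3. The price of SFEFP

### 3.1. Definition and reduction

**Definition 1.** The price $\kappa(\mathcal A)$ is the infimum of the $C>0$ with the following property. For every $R$, all nonnegative arrays $e_{gr}^{(m)}$ and all levels $\gamma^{(m)}$, if the e-filter at levels $\gamma^{(m)}$ selects a nonempty set $S_r$ in every run, then SFEFP at levels $C\gamma^{(m)}$ selects a nonempty set. Let $\kappa(N,M)$ be the maximum over systems with $N$ features and $M$ layers.

Let $\nu$ be a probability law on subsets of $[N]$. Call it *proper* if it gives no mass to the empty set. The *share* of a group is
$$
q_g^{(m)}=\mathbb E_{S\sim\nu}\left[\frac{\mathbb I\{g\in S^{(m)}\}}{|S^{(m)}|\vee1}\right].
$$
Shares are the inclusion rates of Dai et al. [4], computed in each layer. After rescaling they are averaged compound e-values [6].

Given $\nu$ and $C$, a group $g\in T^{(m)}$ is *weak* in $T$ if $Cq_g^{(m)}|T^{(m)}|<1$, and *strong* otherwise. A set with no weak group is *$C$-consistent*.

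**Lemma 1.** *The price $\kappa(\mathcal A)$ is the infimum of the $C$ for which every proper law has a nonempty $C$-consistent set. It is unchanged if Definition 1 is restricted to one-bit arrays.*

### 3.2. From one resolution to two

The case of one layer is an elementary benchmark, based on the harmonic sum familiar from [2].

**Proposition 1.** *If $M=1$, then $\kappa(\mathcal A)=h_{G^{(1)}}$.*

A second layer introduces a different obstruction.

**Example 1.** Take $200$ features. One group contains $100$ of them, and each of the others is a group by itself. Divide these isolated features into $20$ blocks of five, and let $S_r$ consist of the large group and block $r$.

In run $r$, apply the Benjamini–Hochberg procedure at level $\gamma$ to the $105$ features of $S_r$, and separately to its six groups. With valid p-values that are independent within each layer, these are base procedures of the kind allowed in [14]. Suppose that all p-values are at most $\gamma$. The e-values of [14] are then
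$$
e_{gr}^{(m)}=\frac{G^{(m)}\,\mathbb I\{g\in S_r^{(m)}\}}{\gamma\,|S_r^{(m)}|}. \tag{2}
$$
FEFP at level $\gamma$ selects $S_r$, so any two runs share $100$ of their $105$ discoveries.

After averaging, the feature layer alone gives discoveries at level $1.05\gamma$, and the group layer alone at level $1.19\gamma$. Now use both layers. A set containing an isolated feature needs $C\ge 2100/200=10.5$ in the feature layer. A set inside the large group needs $C\ge6$ in the group layer. Hence SFEFP selects nothing at any level below $6\gamma$. This includes the level $2\gamma$ recommended in [14].

The next theorem gives the largest possible size of this effect.

**Theorem 1.** *Consider systems consisting of the feature layer and one grouping. Every such system satisfies*
$$
\kappa(\mathcal A)\le\sqrt{N/\mathrm e}+O(N^{1/4}\log N),
$$
*and for each $N$ some such system satisfies $\kappa(\mathcal A)\ge\sqrt{N/\mathrm e}-O(1)$. The implied constants are absolute. If all groups have at most $B$ features, then also $\kappa(\mathcal A)\le2(1+\sqrt B)h_N$.*

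### 3.3. Arbitrary partitions

**Theorem 2.** *Put $\Psi=\sqrt{NM\log(1+2N/M)}$. For $2\le M\le N$,*
$$
\Psi/28\le\kappa(N,M)\le\sqrt2\,\Psi .
$$
*Moreover, in the setting of Definition 1, the SFEFP selection $\mathcal S_{\rm stab}$ at levels $C\gamma^{(m)}$ satisfies, for every system and every $C>0$,*
$$
\frac1R\sum_{r=1}^R\frac{|S_r\setminus\mathcal S_{\rm stab}|}{|S_r|}\le\frac{\sqrt2\,\Psi}{C}. \tag{3}
$$

Thus, in the worst case, securing one discovery costs the same order as retaining 99% of the discoveries of an average run.

## 4. The price of general stabilizers

### 4.1. Definition and a tolerant filter

We now ask whether a different rule could do better. A rule is stable if its output depends only on the distribution of the runs. This may be the conditional law of a randomized selection given the data, or the empirical law of finitely many runs.

**Definition 2.** A *stabilizer* is a measurable map $\Phi$ from laws $\nu$ to subsets of $[N]$ such that $\Phi(\nu)\ne\emptyset$ for every proper $\nu$. It is *$(\gamma,\alpha)$-valid* if, for every $\mathcal H_0$ and every random law $\nu$,
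$$
\max_m\mathbb E\int\mathrm{FDP}^{(m)}(S)\,\nu(dS)\le\gamma
\quad\Longrightarrow\quad
\max_m\mathbb E\,\mathrm{FDP}^{(m)}(\Phi(\nu))\le\alpha .
$$
Let $\kappa_\alpha^*(\mathcal A)$ be the infimum of $\alpha/\gamma$ over the $\gamma$ for which a $(\gamma,\alpha)$-valid stabilizer exists. Let $\kappa^*_\alpha(N,M)$ be its maximum over systems.

One way to improve on the e-filter is to spend part of the error budget on weak groups. Call $T$ *$(C,\eta)$-consistent* if, in every layer, at most a fraction $\eta$ of $T^{(m)}$ is weak. The *tolerant filter* returns a largest such set, with ties broken in a fixed order.

**Lemma 2.** *The tolerant filter turns multilayer FDR control at level $\gamma$ into control at level $\eta+C\gamma$. Consequently $\kappa^*_\alpha(\mathcal A)\le\kappa(\mathcal A)$. If every proper law has a nonempty $(C,\alpha/2)$-consistent set, then $\kappa^*_\alpha(\mathcal A)\le2C$.*

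The validity statement is an instance of the e-closure principle [13]. The difficulty is to show that the filter selects something.

### 4.2. Systems with a feature layer

If layer 1 is the feature layer, its evidence can be passed to the other layers:
$$
\tilde e_g^{(m)}=\frac12\,\bar e_g^{(m)}+\frac{G^{(m)}}{2N}\sum_{j\in\mathcal A_g^{(m)}}\bar e_j^{(1)}. \tag{4}
$$
Combining feature e-values within groups is a standard idea [5, 11], recently used with data splitting in [15]. The normalization in (4) preserves the relaxed e-value property for unequal group sizes.

**Proposition 2.** *Suppose that layer 1 is the feature layer.*

*(a) If $\bar e$ are relaxed e-values, so are $\tilde e$.*

*(b) Suppose that the runs select nonempty sets $S_r$ at a common level $\gamma$. The e-filter applied to $\tilde e$ at level $C\gamma$ satisfies (3) with right side $2Mh_N/C$.*

*(c) For $\alpha<1/2$, we have $h_N/2\le\kappa_\alpha^*(\mathcal A)\le2Mh_N$.*

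Since $\tilde e\ge\bar e/2$, this selection contains that of SFEFP at half the level. In Example 1 it recovers the $100$ common features at level $2\gamma$.

### 4.3. Systems without a feature layer

For general systems there is no logarithmic repair. Put
$$
\Lambda_M=\min\left\{\sqrt N,\ (N/\alpha)^{(M-1)/(2M-1)}\right\}.
$$

**Theorem 3.** *For $M\ge2$ and $0<\alpha\le1/4$, we have $\kappa^*_\alpha(N,M)\ge\Lambda_M/56$.*

For $M=\lceil\log_2N\rceil\ge2$, this bound is at least $\sqrt N/112$. By Theorem 2, SFEFP is then within a factor $O(\log N)$ of the best worst-case price. For fixed $M$, the tolerant filter is polynomially better.

**Theorem 4.** *Let $0<\alpha\le1/4$.*

*(a) There is an absolute constant $c$ such that $\kappa^*_\alpha(N,2)\le c\,\Lambda_2\,h_N^{2/3}$.*

*(b) Fix $M\ge2$ and $\alpha$, and put $\epsilon=1/(M2^{M+4})$. For all sufficiently large $N$,*
$$
\kappa^*_\alpha(N,M)\le2(1+\log_2N)^M N^{1/2-\epsilon}.
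$$

For two partitions, Theorems 3 and 4 determine the optimal price as $\min\{\sqrt N,(N/\alpha)^{1/3}\}$ up to a factor $O(h_N^{2/3})$, uniformly in $N$ and $\alpha$.

**Remark 1** (Comparison with fractional reports). Ramdas [9] shows that reporting rescaled shares as fractional discoveries preserves an FDR guarantee exactly. The same identity holds separately in each layer. The lower bound in Theorem 3 therefore comes from requiring one deterministic set that serves all layers.

## 5. Conclusion and discussion

Averaging can create the empty selections that it was introduced to prevent. Its worst-case price rises from logarithmic to polynomial as soon as a second resolution is added. With a feature layer, the modification (4) restores a logarithmic price. Without one, every stabilizer can be forced to pay a polynomial price.

These are worst-case results. They are compatible with the favorable simulations in [14], whose groups have ten features. Theorem 4 guarantees only a nonempty selection, and its constants are large. The logarithmic factor in Theorem 4(a) and the exact exponent for fixed $M\ge3$ remain open.

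## Appendix A. Proofs for Section 3

The upper bounds use the following *peeling* process, a stepwise form of the threshold iteration in [1, 5]. Fix a proper law $\nu$ and $C>0$, and start from $T_1=[N]$. If $T_t$ has a weak group, choose one, say $g_t$ in layer $m_t$, and delete its features to obtain $T_{t+1}$. The process stops at a $C$-consistent set, which may be empty.

Let $n_t=|T_t^{(m_t)}|$ and $d_t=|T_t|-|T_{t+1}|\ge1$, and let $q_t$ be the share of $g_t$. Say that step $t$ *meets* $S$, written $t\sim S$, if $g_t\in S^{(m_t)}$. Since $q_t<1/(Cn_t)$, all weights $w_t\ge0$ satisfy
$$
\mathbb E_\nu\sum_{t\sim S}\frac{w_t}{|S^{(m_t)}|}=\sum_tw_tq_t\le\frac1C\sum_t\frac{w_t}{n_t}. \tag{5}
$$
Steps in the same layer have distinct values of $n_t$. Hence
$$
\sum_{t:\,m_t=m}q_t\le h_{G^{(m)}}/C\le h_N/C. \tag{6}
$$

### A.1. Proof of Lemma 1

Let $\nu$ be the empirical law of $S_1,\dots,S_R$. Averaging (1) over the runs gives
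$$
\bar e_g^{(m)}\ge G^{(m)}q_g^{(m)}/\gamma^{(m)}. \tag{7}
$$
Thus every $C$-consistent set is contained in the SFEFP selection at levels $C\gamma^{(m)}$.

Conversely, suppose that a proper law has no nonempty $C$-consistent set. Finitely many strict inequalities witness this, so we may perturb the law to have rational probabilities. It is then the empirical law of nonempty sets $S_1,\dots,S_R$. For the one-bit arrays (2), each $S_r$ is self-consistent at level $\gamma$, and (7) is an equality. Hence SFEFP at level $C\gamma$ selects nothing. ∎

### A.2. Proof of Proposition 1

Write $G=G^{(1)}$. If peeling deletes everything, the deleted groups have total share one, so (6) gives $C\le h_G$.

Conversely, select group $g$ alone with probability $1/(gh_G)$. For nonempty $T$, the largest $g\in T^{(1)}$ is at least $|T^{(1)}|$. It is therefore weak whenever $C<h_G$. ∎

### A.3. Proof of Theorem 1

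*Lower bound.* We may assume that $N$ is large. Put $K=\lfloor N/\mathrm e\rfloor$, $k=\lfloor\sqrt K\rfloor$ and $D=h_N-h_K=1+O(1/N)$. Let $[K]$ be one group, and let all other groups be singletons.

The numbers $k/(Dj)$, $K<j\le N$, lie in $[0,1]$ and sum to $k$. They are therefore the inclusion probabilities of a random $k$-element set, obtained for example by systematic sampling. Let $S$ be the union of that set with $[K]$.

Let $T$ be nonempty. If its largest element $j$ exceeds $K$, then $|T|\le j$ and
$$
q_j^{(1)}|T|\le\frac{k}{D(K+k)}\le\frac1{D\sqrt K}.
$$
Otherwise $T^{(2)}$ is a single group, with share $1/(k+1)\le1/\sqrt K$. Lemma 1 gives $\kappa(\mathcal A)\ge\min(1,D)\sqrt K=\sqrt{N/\mathrm e}-O(1)$.

*Upper bound.* Suppose that peeling deletes everything. Fix an integer $\ell\ge1$, and call step $t$ *early* if $|T_t^{(2)}|>\ell$. Let $W$ be the set left after the early steps, and now put $K=|W|$. Then $|W^{(2)}|\le\ell$.

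For nonempty $S$, let $a$ count the feature steps meeting $S$, and let $a'$ count the early ones among them. Let $b$ count the group steps meeting $S$. Define
$$
x=\frac a{|S|},\qquad y=\frac b{|S^{(2)}|},\qquad U=\frac{a'}{|S|},\qquad V=\frac{|S|-a}{|S^{(2)}|}.
$$
By (6), both $\mathbb Ex$ and $\mathbb Ey$ are at most $h_N/C$. Early feature steps have distinct $n_t\in(K,N]$, so $\mathbb EU\le(h_N-h_K)/C$.

The number $|S|-a$ is at most the sum of $d_t$ over the group steps meeting $S$. Early group steps have $n_t>\ell$, and the later steps delete $K$ features in total. Hence (5) gives $\mathbb EV\le(K+N/\ell)/C$.

We claim that
$$
\sqrt{UV}\ge1-x-(\ell+1)y. \tag{8}
$$
If $b=0$, then $x=1$ and (8) holds. Suppose that $b\ge1$. Each group of $S^{(2)}$ belongs to $W^{(2)}$, or is deleted by a group step, or loses all its features in early feature steps. Thus $|S^{(2)}|\le\ell+b+a'\le(\ell+1)b+a'$, and
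$$
UV=(1-x)\frac{a'}{|S^{(2)}|}\ge(1-x)\{1-(\ell+1)y\}_+ .
$$
The right side lies in $[0,1]$ and is at least $1-x-(\ell+1)y$, which proves (8).

Take expectations in (8) and apply Cauchy–Schwarz. For $K\ge1$ we have $K(h_N-h_K)\le K\log(N/K)\le N/\mathrm e$, and for $K=0$ the product vanishes. Therefore
$$
C\le\sqrt{(K+N/\ell)(h_N-h_K)}+(\ell+2)h_N\le\sqrt{N/\mathrm e+Nh_N/\ell}+(\ell+2)h_N .
$$
The choice $\ell=\lceil N^{1/4}\rceil$ gives the stated bound.

*Bounded groups.* Here $|S|\le a+bB$ and $|S^{(2)}|\le a+b$. If $a\ge b\sqrt B$, then $x\ge1/(1+\sqrt B)$. Otherwise $y\ge1/(1+\sqrt B)$. Since $\mathbb E(x+y)\le2h_N/C$, the last assertion follows. ∎

### A.4. Proof of Theorem 2

*Upper bound.* Let peeling stop at $T$, and put $f=|S\setminus T|/|S|$. When $f>0$, define
$$
k=\min_{t\sim S}|S^{(m_t)}|\le|S|,
$$
and otherwise put $k=1$.

Suppose that layer $m$ has $\tau_m$ steps, so that $\sum_m\tau_m\le N$. Apply (5) with $w_t=1$. The inequality $h_\tau\le\log(1+2\tau)$ and concavity give
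$$
\mathbb E\frac{\mathbb I\{f>0\}}k\le\frac1C\sum_mh_{\tau_m}\le\frac MC\log(1+2N/M). \tag{9}
$$

Next list the elements of $S\setminus T$ as $j_0,j_1,\dots$ in order of deletion. If $j_i$ is deleted at step $t$, then $t\sim S$, and at most $i$ elements of $S$ were deleted earlier. Thus $n_t\ge|S^{(m_t)}|-i$, and so $n_t/|S^{(m_t)}|\ge1-i/k$. Step $t$ accounts for at most $d_t$ indices $i$. With $u=\min(k,|S\setminus T|)\ge fk$, we obtain
$$
\sum_{t\sim S}\frac{d_tn_t}{|S^{(m_t)}|}\ge\sum_{i=0}^{u-1}\left(1-\frac ik\right)\ge\frac{fk}2 .
$$
Applying (5) with $w_t=d_tn_t$ gives $\mathbb E[fk]\le2N/C$. By Cauchy–Schwarz and (9),
$$
\mathbb Ef\le\mathbb E\sqrt f\le\sqrt2\,\Psi/C .
$$
When $\nu$ is the empirical law of the runs, (7) gives $T\subseteq\mathcal S_{\rm stab}$. This proves (3), and hence the upper bound on the price.

*Lower bound for two layers.* For each $n\ge2$, we construct a two-layer system with at most $n$ features, and a proper law with no nonempty $C$-consistent set for $C<c_n:=\frac14\sqrt{n\log n}$. For $n\le3$, one feature suffices because $c_n<1$.

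For $n\ge4$, put $a=\lfloor\frac12\sqrt{n\log n}\rfloor$ and $b=\lfloor\sqrt{n/\log n}\rfloor$. Take a bipartite graph with left vertices $u_i,x_i$ for $i\in[a]$, right vertices $v_l,y_l$ for $l\in[b]$, and all edges $u_iy_l$ and $x_iv_l$. Its $2ab\le n$ edges are the features. The two layers group them by left and by right endpoint.

Choose $I$ uniformly from $[a]$, and choose $J=l$ with probability $1/(lh_b)$. Let $S$ consist of the edges at $u_I$ or $v_J$. Then $|S^{(1)}|=a+1$ and $|S^{(2)}|=b+1$.

Let $T$ be nonempty and $C$-consistent. If $T^{(1)}$ contains some $u_i$, whose share is $1/\{a(a+1)\}$, then $|T^{(1)}|\le2a$ forces $C\ge(a+1)/2\ge c_n$. Otherwise $T^{(2)}\subseteq\{v_1,\dots,v_b\}$, and its element of largest index forces
$$
C\ge(b+1)h_b\ge\tfrac12\sqrt{n/\log n}\,\log(n/\log n)\ge c_n .
$$
Here we used $h_b\ge\log(b+1)$ and $\log n\le\sqrt n$.

*Lower bound for $M$ layers.* Put $s=\lfloor M/2\rfloor$ and $n=\lfloor N/s\rfloor\ge2$. Take $s$ disjoint copies of the construction. Copy $i$ uses layers $2i-1$ and $2i$, in which the features of all other copies form one additional group. Choose a copy uniformly and draw $S$ from its law. To reach exactly $M$ layers and $N$ features, repeat a layer if necessary, and add unselected features lying in the same groups as an existing feature. Neither operation affects the existence of nonempty consistent sets.

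Suppose that a $C$-consistent set $T$ has nonempty intersection $T'$ with some copy. In the two layers of that copy, $|T^{(m)}|\le2|T'^{(m)}|$, and the original shares have been divided by $s$. Thus $T'$ is $(2C/s)$-consistent in the copy, and $C\ge sc_n/2$.

Finally, $s\ge M/3$, $sn\ge N/2$ and $1+2N/M\le n+2\le n^2$. Hence $sc_n/2\ge\Psi/(8\sqrt{12})\ge\Psi/28$. ∎

## Appendix B. Proofs for Section 4

The lower bounds use the following necessary condition.

**Lemma 3.** *Let $\Phi$ be $(\alpha/C,\alpha)$-valid. Fix $\nu$ and $\mathcal H_0$, and put $\phi=\max_l\int\mathrm{FDP}^{(l)}\,d\nu$. Then $\mathrm{FDP}^{(m)}(\Phi(\nu))\le\max(\alpha,C\phi)$ for every $m$.*

*Proof.* Let the random law equal $\nu$ with probability $p=\alpha/\max(\alpha,C\phi)$, and the point mass at $\emptyset$ otherwise. Its FDR in every layer is at most $p\phi\le\alpha/C$. Validity gives $p\,\mathrm{FDP}^{(m)}(\Phi(\nu))\le\alpha$. ∎

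### B.1. Proof of Lemma 2

Weak groups contribute at most $\eta$ to $\mathrm{FDP}^{(m)}(T)$. A strong null group contributes $1/|T^{(m)}|\le Cq_g^{(m)}$. Therefore
$$
\mathrm{FDP}^{(m)}(T)\le\eta+C\sum_{g\in\mathcal H_0^{(m)}}q_g^{(m)}=\eta+C\int\mathrm{FDP}^{(m)}\,d\nu .
$$
Take expectations. The two consequences follow from $\eta=0$, together with Lemma 1, and from $\eta=\alpha/2$. ∎

### B.2. Proof of Proposition 2

(a) The null groups of a layer are disjoint subsets of $\mathcal H_0$. Each term of (4), summed over them, therefore has expectation at most $G^{(m)}/2$.

(b) Choose a run $r$ uniformly, and then a feature $J$ uniformly from $S_r$. By (7), the shares of the random singleton $\{J\}$ satisfy
$$
\mathbb P(J\in\mathcal A_g^{(m)})=\sum_{j\in\mathcal A_g^{(m)}}q_j^{(1)}\le2\gamma\,\tilde e_g^{(m)}/G^{(m)} .
$$
Peel for this law with constant $C/2$. The result is self-consistent for $\tilde e$ at level $C\gamma$. By (6), $J$ is deleted with probability at most $2Mh_N/C$.

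(c) Apply the arguments for (a) and (b) to a general law, with $\bar e_g^{(m)}=G^{(m)}q_g^{(m)}/\gamma$. This gives a $(\gamma,C\gamma)$-valid stabilizer whenever $C>2Mh_N$.

For the lower bound, let $\Phi$ be $(\alpha/C,\alpha)$-valid, and let $\nu$ select $\{j\}$ with probability $1/(jh_N)$. Put $n=|\Phi(\nu)|$, and let $\mathcal H_0$ consist of the $\lceil n/2\rceil$ largest elements of $\Phi(\nu)$. Each is at least $\lceil n/2\rceil$. A singleton makes a false discovery in some layer only if its element is null, so $\phi\le1/h_N$. Since $\mathrm{FDP}^{(1)}(\Phi(\nu))\ge1/2>\alpha$, Lemma 3 gives $C\ge h_N/2$. ∎

### B.3. Proof of Theorem 3

Lemma 3 with $\mathcal H_0=[N]$ gives $\kappa_\alpha^*\ge1$. We may therefore assume that $\Lambda_M\ge14$.

*Step 1: the system.* Let $k=2^i\ge2$ be the largest power of two not exceeding $\Lambda_M/7$. Put
$$
\rho=2^{\lceil i/(M-1)\rceil}\le2k^{1/(M-1)},\qquad R=\max\{k,\lfloor4\alpha k\rho\rfloor\}.
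$$
Let $L$ be the least integer with $\rho^{L-1}\ge k$, so that $2\le L\le\min(M,k)$. We construct $L$ layers. Any remaining layers repeat the last one.

Take disjoint blocks $Q,P_1,\dots,P_R$ of $k$ features each. There are three kinds of groups.

- In layer $m$, cut each $P_r$ into consecutive *private* groups of size $\min(\rho^{m-1},k)$.
- Let $Q$ form one group in layer 1, and $k$ singleton groups in every other layer. These groups are *common*.
- Add one new feature, its *guard*, to each private or common group. In every other layer this guard forms its own *dummy* group.

Each $P_r$ has fewer than $2k$ private groups over all layers. The number of features is thus at most
$$
3Rk+Lk+1\le5Rk\le\max\{5k^2,\ 40\alpha k^{(2M-1)/(M-1)}\}\le N .
$$
Duplicate a guard, keeping its copies in the same groups, until there are $N$ features.

Let $\nu$ be uniform on the sets $Q\cup P_r$. Each meets more than $k$ groups in every layer. So private groups have share below $1/(Rk)$, common groups have share below $1/k$, and dummy groups have share zero.

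Suppose that $\Phi$ is $(\alpha/C,\alpha)$-valid with $C\le k/4$, and put $T=\Phi(\nu)\ne\emptyset$.

*Step 2: few groups are weak.* Fix $m$. First let $\mathcal H_0$ be the set of guards. Exactly the dummy groups are null, so $\phi=0$. By Lemma 3, they form at most a fraction $\alpha$ of $T^{(m)}$.

Next let $B$ be the set of weak non-dummy groups in $T^{(m)}$, and let $\mathcal H_0$ be their union. No non-dummy group of another layer is null, because its guard lies in a dummy group of layer $m$. Hence $\phi=\sum_{g\in B}q_g^{(m)}$. If $B$ is nonempty, then $C\phi<|B|/|T^{(m)}|=\mathrm{FDP}^{(m)}(T)$, so Lemma 3 gives $|B|\le\alpha|T^{(m)}|$.

Thus at most a fraction $2\alpha\le1/2$ of each $T^{(m)}$ is weak.

*Step 3: descent through the layers.* Let $x_m$ be the number of private groups in $T^{(m)}$. Clearly $x_L\le R$. Suppose that $x_m\le R$. Then $T^{(m)}$ has at most $R+k\le2R$ strong groups, so $|T^{(m)}|\le4R$. Since $C\le k/4$, all its private groups are weak. Its strong groups are therefore common, which gives $|T^{(m)}|\le2k$. By Step 2, it contains at most $4\alpha k$ private or dummy groups.

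Now let $m\ge2$. The set $T$ meets a private group of layer $m-1$ either within some $P_r$ or in the guard of that group. The layer-$m$ group of such a feature is private or dummy. Each of these layer-$m$ groups accounts for at most $\rho$ private groups of layer $m-1$. Hence $x_{m-1}\le\lfloor4\alpha k\rho\rfloor\le R$.

By induction, all private groups of $T^{(1)}$ are weak. Layer 1 has only one common group, so $|T^{(1)}|\le2$. That group has share below $1/k$, so it cannot be strong either. This contradicts Step 2. Therefore $\kappa^*_\alpha(N,M)\ge k/4>\Lambda_M/56$. ∎

### B.4. Proof of Theorem 4(a)

Write $h=h_N$ and $\eta=\alpha/2$, and put
$$
C=\max\{81(Nh^2/\eta)^{1/3},\ 512h/\eta,\ 80h^3\},\qquad\theta=8h/C\le1/64 .
$$
We find a nonempty $(C,\eta)$-consistent set for each proper $\nu$. If peeling leaves a nonempty set, we are done. Otherwise let $\Gamma_m$ be the set of groups chosen at steps in layer $m$. By (6), it has total share at most $h/C$. Every feature lies in a group of $\Gamma_1$ or of $\Gamma_2$.

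*Step 1: regular runs.* Call a group *rare* if its share is below $1/(16N)$. The rare groups of a layer have total share at most $1/16$. Call $S$ *regular* if, for both $m$, at most a fraction $\theta$ of $S^{(m)}$ lies in $\Gamma_m$ and at most half is rare. Four applications of Markov's inequality show that $S$ is regular with probability at least $1/2$.

Call a group *usable* if it is neither rare nor in $\Gamma_m$. For regular $S$, at least a quarter of each $S^{(m)}$ is usable. A feature in a usable group of one layer lies in a $\Gamma$-group of the other. So $S^{(m)}$ meets $\Gamma_m$ for both $m$, which forces $|S^{(m)}|\ge1/\theta$.

Divide $[1/\theta,N]$ into at most $\log_2N\le3h/2$ dyadic ranges. We obtain numbers $k_1,k_2\ge1/\theta$ and a family $\mathcal F$ of regular sets such that
$$
\nu(\mathcal F)\ge1/(5h^2),\qquad k_m\le|S^{(m)}|<2k_m\quad(S\in\mathcal F,\ m=1,2).
$$

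*Step 2: strong groups from few runs.* Fix $m$ and start with $W=\emptyset$. As long as $|W|<16N/C$ and some $S\in\mathcal F$ has at least $k_m/8$ usable layer-$m$ groups outside $W$, add those groups to $W$. The first addition gives $|W|\ge k_m/4$. The number of sets used is at most
$$
L=1+128N\theta/C .
$$
We claim that there is $U_m\subseteq W$ with
$$
|U_m|\ge k_m/16,\qquad Cq_g^{(m)}|U_m|\ge1\quad(g\in U_m). \tag{10}
$$
If $|W|\ge16N/C$, take $U_m=W$, which contains no rare group.

Otherwise, every $S\in\mathcal F$ has at least an eighth of $S^{(m)}$ in $W$. Repeatedly delete from the current $W$ a group with $Cq_g^{(m)}|W|<1$, and let $U_m$ be what remains. As in (6), the deleted groups have total share at most $h/C\le\nu(\mathcal F)/16$. Some $S\in\mathcal F$ therefore loses at most a sixteenth of $S^{(m)}$. This proves (10).

*Step 3: assembling the selection.* For each $m$ and each $g\in U_m$, choose a feature of $g$ from one of the sets used for layer $m$. Let $T$ be the set of chosen features. By (10), all groups of $U_m$ are strong in $T$.

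Every other group of $T^{(m)}$ lies in $\Gamma_m\cap S^{(m)}$ for a set $S$ used for the other layer. There are at most $2L\theta k_m$ such groups. The weak fraction is thus at most
$$
32L\theta=\frac{256h}C+\frac{2^{18}Nh^2}{C^3}\le\eta .
$$
Lemma 2 gives $\kappa^*_\alpha(N,2)\le2C$.

If $\eta\ge\sqrt{h/N}$, then $h/\eta\le(Nh^2/\eta)^{1/3}$. Since also $h^3=O(N^{1/3})$, we obtain $\kappa^*_\alpha(N,2)=O((Nh^2/\alpha)^{1/3})$. For every $\eta$, Lemma 2 and (3) give $\kappa^*_\alpha(N,2)\le2\sqrt{Nh}$, which implies the preceding bound when $\eta<\sqrt{h/N}$. Both bounds therefore always hold, and their minimum is $O(\Lambda_2h^{2/3})$. ∎

### B.5. Proof of Theorem 4(b)

Put $x=N^\epsilon$, $C=\sqrt N/x$ and $\eta=\alpha/2$. For some $k_1,\dots,k_M$, the event that $k_m\le|S^{(m)}|<2k_m$ for all $m$ has probability at least $(1+\log_2N)^{-M}$. Conditioning on it multiplies shares by at most $(1+\log_2N)^M$. By Lemma 2, it suffices to find a nonempty $(C,\eta)$-consistent set when these size bounds hold almost surely. All limits below are as $N\to\infty$, uniformly over systems and laws.

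*Step 1: small and large layers.* Put $K_i=\sqrt N\,x^{2-2^{i+2}}$. For some $0\le i\le M$, the interval $[K_{i+1},K_i)$ contains no $k_m$. Write $K=K_i$ and $K'=K_{i+1}$. Call layer $m$ *large* if $k_m\ge K$, and *small* if $k_m<K'$. With $D=16N/(KC)=16x^{2^{i+2}-1}$, we have
$$
K\to\infty,\qquad K'\le C/x,\qquad DK'=16K/x .
$$

Call feature $j$ *frequent* if $\mathbb P(j\in S)\ge K/(8N)$. A layer-$m$ group containing a frequent feature has share at least $1/(CDk_m)$. Hence:

(∗) A set $T$ of frequent features with $|T^{(m)}|\ge Dk_m$ has no weak group in layer $m$.

*Step 2: the small layers.* Peel using only weak groups of small layers. For any starting set, (6) shows that some step meets $S$ with probability at most $2K'Mh_N/C=o(1)$. If all layers are small, start from $[N]$. The result is then nonempty and $C$-consistent, and we are done.

Otherwise start from the frequent features, and call the result $T_0$. On average $S$ has at most $K/8$ infrequent features. Therefore
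$$
\mathbb P(|S\setminus T_0|\le K/2)\ge3/4-o(1). \tag{11}
$$
For each small layer $m$, choose $\min\{|T_0^{(m)}|,\lceil Dk_m\rceil\}$ features of $T_0$ in distinct groups. Their union $Z$ has size $o(K)$. If $Z\subseteq T\subseteq T_0$, then each small layer satisfies either $T^{(m)}=T_0^{(m)}$ or the condition of (∗). In both cases it has no weak group.

*Step 3: the large layers.* Call a group of a large layer *light* if $\mathbb P(g\in S^{(m)})<4/C$. Once $|T^{(m)}|\ge k_m/2$, only light groups can be weak. Let $w_mk_m$ be the expected number of light layer-$m$ groups met by $S\cap T_0$.

Consider the $M+1$ integers $L=\lceil Dx^2\rceil^j$, $0\le j\le M$. For each $m$, at most one of them satisfies $1/x<Lw_m<Dx$. Choose $L$ so that this fails for every large layer. For large $N$, we have $L\le17^MN^{17/64}\le C$.

Draw $S_1,\dots,S_L$ independently from $\nu$, and put
$$
T=Z\cup\bigcup_{r=1}^L(S_r\cap T_0).
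$$
By (11) applied to $S_1$, with probability at least $3/4-o(1)$ we have $|T^{(m)}|\ge k_m/2$ in all large layers. Each large layer falls into one of two cases.

Suppose that $Lw_m\le1/x$. The expected number of light groups in $T^{(m)}$ is at most $|Z|+k_m/x=o(k_m)$. With probability $1-o(1)$ there are at most $\eta k_m/2$ of them.

Suppose that $Lw_m\ge Dx$, so that $w_m\ge Dx/C$. Let $\tau$ be the first $r$ for which $S_1\cap T_0,\dots,S_r\cap T_0$ together meet at least $Dk_m$ light groups, with $\tau=\infty$ if there is none. Each draw up to time $\tau$ adds, in conditional expectation, at least
$$
w_mk_m-4Dk_m/C\ge w_mk_m/2
$$
new light groups, provided $x\ge8$. No draw adds more than $2k_m$. Summing up to time $\tau\wedge L$ gives $\mathbb E[\tau\wedge L]\le2(D+2)/w_m$, and hence $\mathbb P(\tau>L)\le6/x=o(1)$. When $\tau\le L$, statement (∗) shows that the layer has no weak group.

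There are at most $M$ large layers. For large $N$, the set $T$ is therefore nonempty and $(C,\eta)$-consistent with positive probability, so such a set exists. ∎
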